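# Self-testing by ranks: learning the diffusion law of a gradient flow from noisy data at the one-dimensional rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-form losses keep derivatives off noisy data, but they still evaluate the unknown nonlinearity at the noisy state. Denoising that state as a function of $d+1$ variables suffers from the curse of dimensionality. We show that this curse is absent for the diffusion law of a Wasserstein gradient flow with smooth potentials. From $n$ noisy point values of one solution with unknown initial condition, a pressure law of non-integer Hölder smoothness $s>1$ can be estimated, on intervals of regular values, at the rate $(\log n/n)^{s/(2s+1)}$ in every dimension. This rate is minimax optimal, and the estimator never solves the PDE. Under a qualitative identifiability condition, the rate persists with an unknown nonparametric external potential and an unknown parametric interaction potential. With an unknown nonparametric interaction potential, no polynomial rate is possible. The proof uses the smoothness of the level sets of the rough solution to reduce the inverse problem to one-dimensional regression.

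**Keywords:** inverse problem; weak form; gradient flow; minimax rate; hodograph transform

**Mathematics Subject Classification (2020):** 35R30, 62G08, 35K59

## 1 Introduction

The diffusion law of a gradient flow is its equation of state, and often it can be inferred only from measurements of an evolving density. Weak forms suit this task because they move derivatives from the data to test functions [1]. Gao, Lang and Lu [2] showed that the equation supplies its own test functions. Their *self-test loss* is quadratic, and with exact data its minimization over the diffusion law is well-posed.

Noise of fixed size raises a difficulty that integration by parts does not remove. The unknown function is evaluated at the solution, so the noise enters both the operator and the test function. One can smooth the data first. However, a law of smoothness $s$ generally produces a solution of smoothness only $s$, and functions of that smoothness in $d+1$ variables are estimated at the rate $n^{-s/(2s+d+1)}$ [3]. It therefore appears that learning a function of one variable must pay for every dimension of space.

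We prove that it does not. The roughness of the solution lies in the values attached to its level sets, while the level sets themselves are much smoother. The *ranks* of the solution can consequently be estimated at a faster rate than the law. A self-test loss written in the ranks recovers the unobserved pressure field, and a regression of the data on this field gives the law at the optimal rate.

### 1.1 Problem settings and main results

On $Q=(0,1)\times\mathbb T^d$, with $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, consider
$$
\partial_tu=\nabla\cdot\big(u\nabla[h'(u)+V+\Phi*u]\big)=\Delta P(u)+\nabla\cdot(uB),\qquad u(0)=u_0. \tag{1.1}
$$
Here $B=\nabla V+\nabla\Phi*u$, and the *pressure law* $P$ is given by $P'(r)=rh''(r)$, $P(0)=0$. We write $p=P(u)$ and $\beta=P^{-1}$. The data are
$$
Y_i=u(z_i)+\epsilon_i,\qquad 1\le i\le n. \tag{1.2}
$$
The points $z_i=(t_i,x_i)$ are i.i.d. uniform on $Q$. The noises are i.i.d., centered, sub-Gaussian and independent of the points. Their size does not decrease with $n$.

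Fix a non-integer $s>1$, an integer $N$, a constant $L$, and open intervals $I_0\Subset(0,\infty)$ and $J_0\Subset(0,1)$.

**Assumption 1.1.** The model $(P,V,\Phi,u_0)$ satisfies the following.

- (i) $P'\ge1/L$ and $\|P'\|_{C^{s-1}(\mathbb R)}\le L$.
- (ii) $\|V\|_{C^N},\|\Phi\|_{C^N}\le L$ and $0\le u_0\le L$.
- (iii) For $t\in J_0$, the function $u(t,\cdot)$ takes every value in $I_0$, and $|\nabla u|\ge1/L$ wherever $u\in I_0$.

Power laws are covered when $u$ stays away from zero, since $P$ can be changed off the range of $u$. Condition (iii) holds, for suitable $I_0,J_0,L$, around any positive regular value attained by any one snapshot. Critical points at other values are unrestricted.

We call $\Omega(I,J)=\{(t,x):t\in J,\ u(t,x)\in I\}$ a *tube* when $I\Subset I_0$ and $J\Subset J_0$ are open intervals. Fix one tube $\Omega=\Omega(I,J)$ and an interval $I'\Subset I$. When the potentials are unknown, we also assume the following.

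**Assumption 1.2.** We have $V\in\mathcal V$ and $\Phi\in\mathcal F$, where $\mathcal V,\mathcal F\subset C^N(\mathbb T^d)$ are known linear spaces and $\dim\mathcal F<\infty$. Moreover:

- (i) For some $x_0$ and some closed time interval in $J$, the derivative $\partial_tu(\cdot,x_0)$ does not vanish and $u(\cdot,x_0)$ runs through a neighborhood of $\overline I$.
- (ii) No nonconstant $g\in C(\overline I)$ has $\Delta g(u)$ in the closure, in $\mathcal D'(\Omega)$, of
$$\mathcal N=\{\nabla\cdot(u\nabla[W+\Psi*u]):W\in\mathcal V,\ \Psi\in\mathcal F\}.$$

Condition (i) says that the flow is out of equilibrium. Condition (ii) says that a change of the potentials cannot imitate a change of the law on $\Omega$. No coercivity constant is assumed, and $\mathcal V$ may be all of $C^N$; see Example 4.4.

Set $m=\lceil s\rceil$ and
$$
b_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2s+1}},\qquad 
\gamma_*=\min\Big\{\frac{s+1}{2s+3+1/m},\ \frac{2s-1}{2s+1}\Big\}.
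$$
Since $m>s>1$, we have $\frac s{2s+1}<\gamma_*<\frac12$.

**Theorem 1.3 (One-dimensional rate in every dimension).** Let $d\ge1$, $\frac s{2s+1}<\gamma<\gamma_*$ and $N\ge m^2+2m+3+4d/(\gamma_*-\gamma)$. Suppose that Assumption 1.1 holds, and that either

- **(A)** $V$ and $\Phi$ are known, or
- **(B)** they are unknown and Assumption 1.2 holds.

There are estimators, not using $u_0$, such that for $n\ge n_0$, with probability at least $1-1/n$,
$$
\inf_{c\in\mathbb R}\|\widehat p-p-c\|_{L^\infty(\Omega)}\le n^{-\gamma}, \tag{1.3}
$$
$$
\inf_{c\in\mathbb R}\|\widehat P-P-c\|_{L^\infty(I')}\le Cb_n^{s},\qquad 
\|\widehat{h''}-h''\|_{L^\infty(I')}\le Cb_n^{s-1}. \tag{1.4}
$$
The constant $C$ is uniform over these models. So is $n_0$ in case (A). In case (B), $n_0$ also depends on $\mathcal F$ and on the constant $\kappa$ of Proposition 4.2.

Call a model *interior* if it satisfies Assumption 1.1 with $L/2$ in place of $L$ and with a neighborhood of $\overline{I_0}$ in place of $I_0$.

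**Theorem 1.4 (Optimality).** Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and fix an interior model.

**(a)** For some $c>0$ and all large $n$, every estimator of $h''$ has error at least $cb_n^{s-1}$ in $L^\infty(I')$, with probability at least $1/2$, under some model that satisfies Assumption 1.1 and has the same $V,\Phi,u_0$. The same holds for $P$ modulo constants, with $cb_n^s$.

**(b)** Suppose that $p$ is $C^2$ with $\nabla p\ne0$ on $\{0\le t\le1,\ u\in\overline I\}$. Let $\theta\in C_c^\infty(\mathbb R)$, $\rho_0\in P(I)$, $w_n\to0$ and $nw_n^3\to\infty$. Set
$$\beta_n=\beta+(nw_n)^{-1/2}\,\theta\big((\cdot-\rho_0)/w_n\big).$$
Consider the data (1.2) for the model $(\beta_n^{-1},V,\Phi,u_0)$, and the regression data $Y_i=\beta_n(p(z_i))+\epsilon_i$. The total variation distance between their laws tends to zero.

**(c)** Suppose that $P,V,\Phi,u_0$ are $C^\infty$. For every $\vartheta>0$ and all large $n$, there is a model satisfying Assumption 1.1, with the same $V$ and $u_0$, whose $h''$ differs by $n^{-\vartheta}$ throughout $I$. The total variation distance between the two data laws tends to zero.

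**Key features.**

- *The exponent does not depend on $d$.* By Theorem 1.4(a), (1.4) is the minimax rate in case (A), including the logarithm.
- *The problem is locally a regression.* By (1.3), the unobserved covariate $p$ is recovered polynomially faster than $P$ can be. Conversely, by Theorem 1.4(b), the PDE carries no more information about small-scale features of the law than a regression on $p$.
- *A restriction on $\Phi$ is necessary.* By Theorem 1.4(c), a free interaction potential rules out every polynomial rate for $h''$.

### 1.2 Related work

**Weak-form learning.** The analysis in [2] concerns exact data, and robustness to noise is shown there numerically. Messenger and Bortz [4] study the consistency of weak SINDy for finite libraries, including its failure at large noise. WENDy [5] treats errors in variables in parametric models. Wei and Lu [6] prove parametric error bounds for the self-test loss with particle data. We know of no earlier minimax rate for a nonparametric diffusion law from one noisily observed solution.

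**Inverse problems for PDEs.** Nonlinear diffusion coefficients are reconstructed under deterministic data errors in [7, 8]. Integration over level sets is used to identify coefficients in [9], and the enclosed area serves as a coordinate in [10]. The identity behind (4.3) is of this kind. For observations of the form (1.2), the works [11, 12] infer an interaction potential when the diffusion is linear and the initial condition is known. Wang [13] gives solver-free estimators for linear elliptic equations, with dimension-dependent rates, and raises the extension to nonlinear equations.

**Structured regression.** Our iteration is related to structural adaptation in index models [14], and the last step is a regression on a generated covariate [15]. The composite form $u=\beta\circ p$, studied in general in [16], does not by itself give our rate. A generic $p\in C^{s+1}$ allows only $n^{-(s+1)/(2s+d+3)}$, which is slower than $n^{-s/(2s+1)}$ even for $d=1$.

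**Analytic tools.** We use the hodograph transform [17]. Smoothness of level sets under a rough nonlinearity is known for steady fluid flows [18, 19], and Proposition 2.1 is a parabolic, nonlocal counterpart. Lemma 2.2 is a commutator estimate in the spirit of [20]. The kernel (2.2) follows Smolyak [21].

Section 2 studies the level sets, and Section 3 estimates the ranks. Section 4 completes the proof of Theorem 1.3, and Section 5 proves Theorem 1.4. The longer analytic arguments are in Appendix A.

**Notation.** The operators $\nabla$ and $\Delta$ act in space. Constants $c,C$ may depend on $d,s,\gamma,N,L$, the fixed intervals and the sub-Gaussian norm. The symbol $\lesssim$ also allows a power of $\log n$. Throughout, $n$ is large.

| Notation | Description |
|---|---|
| $x=(x_1,y)$, $\zeta=(t,y)$ | local coordinates |
| $\mathcal C^\sigma$ | functions bounded in $t$ with values in $C^\sigma$ of the other variables |
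| $K$, $K_b=b^{-1}K(\cdot/b)$ | smooth kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,N$ |
| $P_b=K_b*P$, $\beta_b=P_b^{-1}$ | smoothed law and its inverse |
| $\chi$ | fixed function in $C_c^\infty(J)$ with $\chi\ge0$ and $\int\chi=1$ |

## 2 Smooth level sets of rough solutions

### 2.1 Regularity along level sets

Near a point of a tube, permute and reflect the coordinates so that $\partial_1u\ge c$. On a box of fixed size, the level sets are then graphs:
$$
p=\rho\iff x_1=Z(\zeta,\rho),\qquad u=r\iff x_1=X(\zeta,r):=Z(\zeta,P(r)).
$$
The next proposition shows that their smoothness in $y$ is limited only by that of the potentials. Its proof is in Appendix A.1.

**Proposition 2.1.** Under Assumption 1.1(i)–(ii), equation (1.1) has a unique bounded weak solution. For each $t_0>0$, on $[t_0,1]\times\mathbb T^d$, the function $u$ is uniformly Lipschitz and $\|p\|_{\mathcal C^{s+1}}\le C(t_0)$. If (iii) also holds, then
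$$
\|\partial_t^j\partial_y^\alpha Z\|_{\mathcal C^{s+1}}+\|\partial_t^{j+1}\partial_y^\alpha Z\|_{\mathcal C^{s-1}}\le C,\qquad j\le m,\quad|\alpha|\le M:=N-2m-3. \tag{2.1}
$$
In particular, on each tube, $p$ is bounded in $C^{s+1}$ and $u$ in $C^s$, jointly in $(t,x)$.

### 2.2 Smoothing across level sets

Smoothing $X$ in $r$ at scale $b$ moves each graph by $O(b^s)$. The next lemma shows that it lands within $O(b^{s+1})$ of another true level set.

**Lemma 2.2.** For small $b$, we have $\|P_b-P\|_\infty\le Cb^s$ and $c\le P_b'\le C$. Moreover:

**(a)** $|(K_b*X(\zeta,\cdot))(r)-Z(\zeta,P_b(r))|\le Cb^{s+1}$.

**(b)** $\beta_b-\beta=F_b'$ for a function with $\|F_b\|_\infty\le Cb^{s+1}$.

**Proof.** The first bounds follow from Taylor's formula. For (a), put $F=Z(\zeta,\cdot)$. For $|v|\le b$, write
$$D(v):=P(r+v)-P(r)=S(v)+O(b^s),$$
where $S$ is a polynomial of degree less than $m$ with $S(0)=0$. For $j\ge2$ we have $D^j=S^j+O(b^{s+1})$. Hence
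$$
F(P(r+v))=F(P(r))+F'(P(r))D(v)+\sum_{j=2}^m\frac{F^{(j)}(P(r))}{j!}S(v)^j+O(b^{s+1}).
$$
The kernel annihilates each $S^j$. The convolution therefore equals $F(P(r))+F'(P(r))(P_b-P)(r)+O(b^{s+1})$, which is $F(P_b(r))+O(b^{2s}+b^{s+1})$.

For (b), let $\mathcal P'=P$. Both $\mathcal P$ and $K_b*\mathcal P$ are convex, and they differ by at most $Cb^{s+1}$. So do their Legendre transforms, whose derivatives are $\beta$ and $\beta_b$. ∎

Because of the nonlocal term, (2.1) provides few time derivatives. We compensate by using its mixed derivatives. Let $b,\tau,\eta$ be negative powers of $n$, and let $j_*$ be the largest integer with $2^{j_*}b\le1/\log n$. Define
$$
\mathsf k(t,y,r)=K_\eta^{\otimes(d-1)}(y)\Big[K_\tau(t)K_b(r)+\sum_{j=1}^{j_*}\big(K_{2^{-j}\tau}-K_{2^{1-j}\tau}\big)(t)\,K_{2^jb}(r)\Big]. \tag{2.2}
$$

**Lemma 2.3.** We have $\|\mathsf k\|_1\lesssim1$, $\|\mathsf k\|_\infty\lesssim(b\tau\eta^{d-1})^{-1}$, and
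$$
|\mathsf k*X(\zeta,r)-Z(\zeta,P_b(r))|\le C(b^{s+1}+\tau^mb^s+\eta^M).
$$

**Proof.** The norm bounds hold term by term, and there are $O(\log n)$ terms. By (2.1), $\partial_t^mX$ is bounded in $C^s$ as a function of $r$. Replacing each $K_{2^jb}$ by $K_b$ thus changes $\mathsf k*X$ by at most
$$C\sum_{j\ge1}(2^{-j}\tau)^m(2^jb)^s\le C\tau^mb^s.$$
The bracket then telescopes to $K_{2^{-j_*}\tau}(t)K_b(r)$. Removing the convolution in $t$ costs $C(\tau b\log n)^m\le C\tau^mb^s$, and removing that in $y$ costs $C\eta^M$. Now apply Lemma 2.2(a). ∎

## 3 Estimating the ranks

### 3.1 Conventions and elementary tools

We split the data into a bounded number of batches of size $n'=\lfloor n/\log n\rfloor$, and a final batch containing the remaining $n''\sim n$ points. Each step that uses data takes a fresh batch and is analyzed conditionally on the earlier ones.

Families of sample averages are computed on grids of mesh $1/n$, and estimates are extended from the nearest node. This costs $O(1/n)$, because their targets are Lipschitz. All bounds below hold together with probability at least $1-1/n$, by a union bound in the first of the following facts.

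**(T1) Concentration.** For fixed $w$ and bounded $f$, the batch average of $w(z_i)(Y_i+f(z_i))$ is within
$$C_A\big(\|w\|_2\sqrt{\log n/n'}+\|w\|_\infty\log n/n'\big)$$
of its mean, except with probability $n^{-A}$. This is Bernstein's inequality.

**(T2) Smoothing.** Suppose that $|\widetilde f-f|\le e$ and that $f$ is bounded in $C^\sigma$, with $\sigma\le N$. Convolving $\widetilde f$ with $K$ in every variable, at scale $e^{1/\sigma}$, gives $\widehat f$ with $|D^j(\widehat f-f)|\le Ce^{1-j/\sigma}$ for $j\le\sigma$. For $\sigma=1,2$, a bound in $W^{\sigma,\infty}$ suffices, and we use a nonnegative even kernel instead.

**(T3) Coarea.** On a tube, let $f$ be bounded in $C^2$ with $|\nabla f|\ge c$, and let $w$ be uniformly Lipschitz with $c\le w\le C$. Consider an interval of levels whose level sets, for $t\in\operatorname{supp}\chi$, are nonempty and stay a fixed distance inside the tube. On this interval, the image of $\chi w\,dz$ under $f$ has a Lipschitz density bounded above and below.

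Indeed, the density is $\int\chi\int_{\{f(t,\cdot)=\lambda\}}w|\nabla f|^{-1}\,dS\,dt$. Each level set is covered by boundedly many graphs and contains one of fixed size. The Lipschitz bound follows from the divergence theorem applied to $w\nabla f/|\nabla f|^2$.

Since $u$ is Lipschitz, an ordinary kernel estimator with bandwidth $n^{-1/(d+3)}$ has error at most $n^{-1/(d+4)}$ near $\overline{J_0}\times\mathbb T^d$. We call it the *pilot*. Thresholding it gives a computable set between any two compactly nested tubes. We localize to such sets without further comment.

### 3.2 A Newton step for the level sets

Suppose that a current estimate has error at most $e$ on a tube, where $e$ is a negative power of $n$. By (T2), we obtain a smooth $\widehat u$ with
$$
|\widehat u-u|\le Ce,\qquad|\nabla_{t,x}(\widehat u-u)|\le Ce^{1-1/s} \tag{3.1}
$$
on a smaller tube.

At a point $z=(\zeta,x_1)$, choose the coordinates so that $\partial_1\widehat u(z)=\max_j|\partial_j\widehat u(z)|$. Let $\mathcal B$ be the ball of radius $(\log n)^{-1/2}$ about $z$. Define
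$$
\widehat X(\zeta,r)=\frac1{n'}\sum_{z_i\in\mathcal B}\mathsf k\big(\zeta-\zeta_i,\,r-\widehat u(z_i)\big)\big[x_{i,1}\,\partial_1\widehat u(z_i)+\widehat u(z_i)-Y_i\big].
$$
Let $u^+(z)$ minimize $|\widehat X(\zeta,r)-x_1|$ over $|r-\widehat u(z)|\le1/\log n$. Outside the set being updated, we keep the previous estimate.

**Lemma 3.1.** If $nb\tau\eta^{d-1}\ge1$, then on any compactly smaller tube,
$$
|u^+-\beta_b(p)|\lesssim e_+:=b^{s+1}+\tau^mb^s+\eta^M+(nb\tau\eta^{d-1})^{-1/2}+e^{2-1/s}.
$$

**Proof.** On $\mathcal B$, both $\partial_1u$ and $\partial_1\widehat u$ are at least $c$. At $z'=(\zeta',x_1')\in\mathcal B$ we have $X(\zeta',u)=x_1'$ and $\partial_rX(\zeta',u)=1/\partial_1u$. Taylor's formula and (3.1) give
$$
X(\zeta',\widehat u)=x_1'+\frac{\widehat u-u}{\partial_1u}+O(e^{\min(s,2)})=x_1'+\frac{\widehat u-u}{\partial_1\widehat u}+O(e^{2-1/s}).
$$
The map $z'\mapsto(\zeta',\widehat u(z'))$ is injective on $\mathcal B$, with Jacobian $\partial_1\widehat u$. Its image contains a ball of radius $c(\log n)^{-1/2}$ about $(\zeta,\widehat u(z))$, and hence the support of $\mathsf k(\zeta-\cdot,r-\cdot)$. Changing variables,
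$$
\mathbb E\widehat X(\zeta,r)=\mathsf k*X(\zeta,r)+O(\|\mathsf k\|_1e^{2-1/s}).
$$
By (T1), the bound $\|\mathsf k\|_2^2\le\|\mathsf k\|_1\|\mathsf k\|_\infty$ and Lemma 2.3, we get $|\widehat X(\zeta,r)-Z(\zeta,P_b(r))|\lesssim e_+$.

The function $r\mapsto Z(\zeta,P_b(r))$ is bi-Lipschitz and equals $x_1$ at $r=\beta_b(p(z))$. This value is within $C(b^s+e)$ of $\widehat u(z)$, so it lies in the search interval. The claim follows. ∎

From now on, set $\vartheta=(\gamma_*-\gamma)/4$ and $\delta=n^{-\gamma-\vartheta}=n^{-\gamma_*+3\vartheta}$.

**Proposition 3.2.** Fix any tube, and let $b=n^{-1/(2s+3+1/m)}$. There is an estimator $\overline u$ with $|\overline u-u|\le n^{-c}$ on $J_0\times\mathbb T^d$ and, on the tube,
$$
|\overline u-\beta_b(p)|\le C\delta,\qquad|\nabla_{t,x}\overline u|\le C. \tag{3.2}
$$
For every Lipschitz $\varphi$ compactly supported in the tube,
$$
\Big|\int(\overline u-u)\varphi\Big|\le C\delta\big(\|\varphi\|_1+\|\nabla\varphi\|_1\big). \tag{3.3}
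$$

**Proof.** Take $\eta=n^{-\vartheta/d}$, so that $\eta^M\le1/n$. First apply Lemma 3.1 with $\tau=\eta$ and bandwidth $b_0=n^{-1/(2s+1)}$. Since $|\beta_{b_0}(p)-u|\le Cb_0^s$, one step replaces the error bound $e$ by
$$\max\{e^{(3-1/s)/2},\ n^\vartheta b_0^s\}.$$
The exponent $(3-1/s)/2$ exceeds one. Starting from the pilot, a number of steps depending only on $s$ and $d$ gives $e=n^\vartheta b_0^s$. We perform these steps on a finite nested sequence of tubes.

Apply the lemma once more, with the stated $b$ and $\tau=b^{1/m}$. Then
$$b^{s+1}=\tau^mb^s=(nb\tau)^{-1/2}\le n^{-\gamma_*},\qquad e^{2-1/s}\le n^{2\vartheta-\gamma_*}.$$
The error relative to $\beta_b(p)$ is thus at most $\delta$. Since $\beta_b(p)$ is Lipschitz, (T2) with $\sigma=1$ gives (3.2).

Finally, $\overline u-u=F_b'(p)+O(\delta)$ by Lemma 2.2(b), and
$$\int F_b'(p)\varphi=-\int F_b(p)\,\nabla\cdot\Big(\frac{\varphi\nabla p}{|\nabla p|^2}\Big).$$
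This proves (3.3). ∎

### 3.3 Ranks

The bias of $\overline u$ is, up to $O(\delta)$, an increasing transformation of $u$. Ranks are invariant under such transformations. Define
$$
\Lambda(r)=\int\chi\,\mathbf 1_{\{u<r\}}\,dz,\qquad\ell=\Lambda(u),\qquad\overline\Lambda(r)=\int\chi\,\mathbf 1_{\{\overline u<r\}}\,dz.
$$
Let $\widehat\ell$ be $\overline\Lambda(\overline u)$ smoothed at scale $\sqrt\delta$ with a nonnegative even kernel.

Fix $I\Subset I_1\Subset I_2\Subset I_0$, and use Proposition 3.2 on a tube compactly containing $\Omega_2=\Omega(I_2,J)$. Set
$$
R=(\lambda_-,\lambda_+)=\big(\overline\Lambda(\inf I_1),\overline\Lambda(\sup I_1)\big),\qquad\widehat\Omega=\{t\in J,\ \widehat\ell\in R\}.
$$

**Proposition 3.3.** On $\Omega_2$ we have $p=\pi(\ell)$ for a $C$-Lipschitz function $\pi:\mathbb R\to\mathbb R$, and
$$
|\widehat\ell-\ell|\le C\delta,\qquad\|\widehat\ell\|_{C^2}\le C,\qquad|\nabla\widehat\ell|\ge c. \tag{3.4}
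$$
Moreover, $\Omega\subset\widehat\Omega\subset\Omega_2$, and on $\widehat\Omega$ the values of $u$ stay in a fixed compact subset of $I_2$.

**Proof.** By (T3), the function $\Lambda\circ\beta$ has a Lipschitz derivative, bounded above and below, near $P(\overline{I_2})$. Its inverse, extended to $\mathbb R$, is $\pi$. It also follows that $\ell$ is bounded in $W^{2,\infty}$ with $|\nabla\ell|\ge c$ near $\overline{\Omega_2}$.

Let $z$ be near $\overline{\Omega_2}$ and let $t'\in\operatorname{supp}\chi$. Suppose that $u$ and $\overline u$ order the points $z,z'$ differently. Uniform consistency puts $z'$ in the larger tube, and then (3.2) gives $|p(z')-p(z)|\le C\delta$. By (T3), such points have $\chi\,dz$-measure at most $C\delta$. Thus $|\overline\Lambda(\overline u)-\ell|\le C\delta$, and (T2) gives (3.4).

Finally, $\overline\Lambda\to\Lambda$ uniformly near $\overline{I_2}$. If $t\in J$ and $u(z)\ge\sup I_2$, monotonicity gives $\widehat\ell(z)\ge\Lambda(\sup I_2)-o(1)>\lambda_+$. The lower end is symmetric. Together with (3.4), this gives the remaining claims. ∎

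## 4 Self-testing by ranks

For Lipschitz $\psi$ compactly supported in time, the weak form of (1.1) is
$$
\int\nabla p\cdot\nabla\psi=\int u\,(\partial_t\psi-B\cdot\nabla\psi). \tag{4.1}
$$
We put the estimated ranks inside the unknown function on the left. Given $B$, the right side is linear in $u$.

We first estimate the convolution in $B$. Divide $(0,1)$ into $k=\lceil\sqrt n\rceil$ equal cells, and set
$$\check u(t,\cdot)=\frac k{n'}\sum_{t_i\text{ in the cell of }t}Y_i\,\delta_{x_i}.$$
For a fixed $\Psi$ with $\|\Psi\|_{C^2}\le L$, Bernstein's inequality gives $|\nabla\Psi*\check u|\le C$. At the endpoints of the cells, $\int_0^t\nabla\Psi*(\check u-u)\,dt'$ is a centered batch average. Within a cell it changes by at most $C/k$. By (T1), it is therefore uniformly at most $\delta$. Integrating by parts in time,
$$
\Big|\int\nabla\Psi*(\check u-u)\cdot\varphi\Big|\le C\delta\,|\partial_t\varphi|(Q) \tag{4.2}
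$$
for vector fields $\varphi$ of bounded variation with compact support in time. We use this for $\Psi=\Phi$ in case (A), and for a basis of $\mathcal F$ in case (B).

### 4.1 Known potentials: an explicit estimator

Let $\widehat B=\nabla V+\nabla\Phi*\check u$. With a fresh batch, define
$$
\mathcal L(\psi)=\frac1{n'}\sum_iY_i\,(\partial_t\psi-\widehat B\cdot\nabla\psi)(z_i).
$$
For $G$ constant on each side of $R$, the self-test loss in the ranks is
$$
\mathcal E(G)=\int\chi|\nabla G(\widehat\ell)|^2-2\mathcal L(\chi G(\widehat\ell))=\int_R|G'|^2\,\widehat\mu\,d\lambda-2\mathcal L(\chi G(\widehat\ell)).
$$
Here $\widehat\mu$ is the density of the image of $\chi|\nabla\widehat\ell|^2dz$ under $\widehat\ell$. It plays the role of the exploration measure in [2].

Define $G_\lambda$ by $G_\lambda'=\mathbf 1_{(\lambda_-,\lambda)}/\widehat\mu$ and $G_\lambda(\lambda_-)=0$. The normal equation of $\mathcal E$, tested against $G_\lambda$ and normalized to vanish at $\lambda_-$, reads
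$$
\widehat\pi(\lambda)=\mathcal L\big(\chi G_\lambda(\widehat\ell)\big),\qquad\lambda\in R. \tag{4.3}
$$
We take (4.3) as the definition of $\widehat\pi$, and set $\widehat p=\widehat\pi(\widehat\ell)$ on $\widehat\Omega$.

**Proposition 4.1.** In case (A), $\sup_R|\widehat\pi-\pi+\pi(\lambda_-)|\le C\delta$. Consequently, (1.3) holds.

**Proof.** By (T3), $\widehat\mu$ is Lipschitz and bounded below. Thus $G_\lambda'$ is bounded and has bounded variation, uniformly in $\lambda$. By (3.4) and (T3), the function $\psi=\chi G_\lambda(\widehat\ell)$ is uniformly Lipschitz, and $\nabla\psi$ has uniformly bounded variation in $(t,x)$ with support in $\Omega_2$.

Now (T1), (4.2) with $\varphi=u\nabla\psi$, and (4.1) give
$$\widehat\pi(\lambda)=\int\nabla\pi(\ell)\cdot\nabla\psi+O(\delta).$$
We may replace $\ell$ by $\widehat\ell$, because
$$
\Big|\int\nabla[\pi(\ell)-\pi(\widehat\ell)]\cdot\nabla\psi\Big|\le\|\pi(\ell)-\pi(\widehat\ell)\|_{L^\infty(\Omega_2)}\,|\Delta\psi|(Q)\le C\delta.
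$$
Finally,
$$\int\nabla\pi(\widehat\ell)\cdot\nabla\psi=\int_R\pi'G_\lambda'\,\widehat\mu=\pi(\lambda)-\pi(\lambda_-).$$
This proves the first claim. Since $C\delta\le n^{-\gamma}$, (3.4) gives (1.3). ∎

### 4.2 Unknown potentials: a convex program

Let $\|\psi\|_*$ be the sum of the $L^1$ norms of all space-time derivatives of $\psi$ of order at most two. Let $\mathcal T$ be the set of $\psi\in W_c^{2,\infty}(\Omega)$ that annihilate $\mathcal N$.

The next proposition turns qualitative identifiability into Lipschitz stability with no loss of derivatives. Its proof is in Appendix A.2.

**Proposition 4.2.** Under Assumptions 1.1 and 1.2, there is $\kappa<\infty$ such that, for all $g\in C(P(\overline I))$,
$$
\operatorname{osc}g\le\kappa\,[g],\qquad[g]:=\sup_{\psi\in\mathcal T,\ \|\psi\|_*\le1}\Big|\int g(p)\Delta\psi\Big|.
$$

Consider triples $(G,W,\Psi)$ with $\operatorname{Lip}G\le\log n$, $W\in\mathcal V$, $\Psi\in\mathcal F$ and $\|W\|_{C^N},\|\Psi\|_{C^N}\le L$. Minimize, to within $\delta$, the convex function
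$$
\sup_{\psi\in W_c^{2,\infty}(\widehat\Omega),\ \|\psi\|_*\le1}\Big|\int\overline u\,\partial_t\psi+G(\widehat\ell)\Delta\psi-\overline u\,(\nabla W+\nabla\Psi*\check u)\cdot\nabla\psi\Big|. \tag{4.4}
$$
Let $\widehat\pi$ be the first component of the result, and set $\widehat p=\widehat\pi(\widehat\ell)$.

**Proposition 4.3.** In case (B), this estimator satisfies (1.3).

**Proof.** In (4.4), replace $\check u$ by $u$ using (4.2) and the Lipschitz bound in (3.2). Then replace $\overline u$ by $u$ using (3.3), and $\widehat\ell$ by $\ell$ using (3.4). The integral changes by at most $C_{\mathcal F}\,\delta\log n$, uniformly over triples and test functions.

After these replacements, the integral vanishes at $(\pi,V,\Phi)$ by (4.1). Hence it is $O(\delta\log n)$ at the computed triple. Subtract the two integrals and restrict to $\psi\in\mathcal T$, so that the potentials drop out. The function defined by $g(p)=(\widehat\pi-\pi)(\ell)$ then satisfies $[g]\le C_{\mathcal F}\,\delta\log n$.

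By Proposition 4.2 and (3.4), the left side of (1.3) is at most $C_{\mathcal F}(1+\kappa)\delta\log n$. This is at most $n^{-\gamma}$ for large $n$. ∎

**Example 4.4.** Let $\phi$ be a smooth odd function on $\mathbb T$, symmetric about $1/4$, with $\phi'>0$ on $(-\frac14,\frac14)$. Choose it equal to $x$ near $0$ and to $\frac14\cos(x-\frac14)$ near $1/4$. Define $V$ by $V'=(\phi''+\phi)/\phi'$ and $V(0)=0$. Then
$$u=e^{-V(x_1)}\big(1+e^{-t}\phi(x_1)\big)$$
solves (1.1) with $P(r)=r$ and $\Phi=0$. For suitable intervals, both assumptions hold with $\mathcal V=C^N(\mathbb T^d)$ and $\mathcal F=\{0\}$; see Appendix A.2.

### 4.3 The final regression

Adding a constant to $P$, we may take $c=0$ in (1.3). The observations of the final batch that lie in $\Omega$ then satisfy
$$
Y_i=\beta(\widehat p(z_i))+\epsilon_i+O(n^{-\gamma}). \tag{4.5}
$$
This is a one-dimensional regression with a known covariate and a misspecification of order $o(b_n^s)$.

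**Proof of Theorem 1.3.** It remains to prove (1.4). Apply (T2) with $\sigma=2$ to $\widehat p$. This gives $\widetilde p$ with $|\widetilde p-p|\le Cn^{-\gamma}$, $\|\widetilde p\|_{C^2}\le C$ and $|\nabla\widetilde p|\ge c$ on any tube compactly contained in $\Omega$.

Choose a computable set $\widetilde\Omega$ inside such a tube, containing a fixed neighborhood of $\{t\in\operatorname{supp}\chi,\ u\in\overline{I'}\}$. Let $q$ be the density of the image of $\chi\mathbf 1_{\widetilde\Omega}\,dz$ under $\widetilde p$. By (T3), $c\le q\le C$ near $P(\overline{I'})$. There, define
$$
\widetilde\beta(\rho)=\frac1{n''}\sum_{z_i\in\widetilde\Omega}\chi(t_i)\,Y_i\,\frac{K_{b_n}(\rho-\widetilde p(z_i))}{q(\widetilde p(z_i))}.
$$
Its mean is $K_{b_n}*\beta(\rho)+O(n^{-\gamma})=\beta(\rho)+O(b_n^s)$. By (T1) with $n''$ in place of $n'$, its deviation is at most $C\sqrt{\log n/(nb_n)}=Cb_n^s$.

One more application of (T2) gives $\widehat\beta$ with $|\widehat\beta-\beta|\le Cb_n^s$ and $|\widehat\beta'-\beta'|\le Cb_n^{s-1}$. Set $\widehat P=\widehat\beta^{-1}$ and $\widehat{h''}(r)=\widehat P'(r)/r$. On $I'$ we have $|\widehat P-P|\le Cb_n^s$ and
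$$|\widehat P'-P'|\le C\big(b_n^{s-1}+b_n^{s\min(s-1,1)}\big)\le Cb_n^{s-1}.\qquad∎$$

## 5 Optimality

All three parts of Theorem 1.4 use the following standard $H^{-1}$ estimate.

**Lemma 5.1.** Let $\widetilde u$ be a bounded weak solution for a model with $c\le\widetilde P'\le C$ and potentials bounded in $C^2$. Let $v$ be bounded and solve the same equation with an added source $F$. Then
$$
\|\widetilde u-v\|_{L^2(Q)}\le C\big(\|F\|_{L^2H^{-2}}+\|\widetilde u(0)-v(0)\|_{H^{-1}}\big),
$$
where $C$ depends only on these bounds.

**Proof.** Put $w=\widetilde u-v$, and test its equation with $\varphi=(1-\Delta)^{-1}w$. Since $\Delta\varphi=\varphi-w$, the diffusion term is $\int(\widetilde P(\widetilde u)-\widetilde P(v))(\varphi-w)$. The two drift fluxes differ by at most $C\|w\|_2$ in $L^2$. Hence
$$
\frac12\frac d{dt}\|w\|_{H^{-1}}^2\le-c\|w\|_2^2+C\|w\|_2\big(\|w\|_{H^{-1}}+\|F\|_{H^{-2}}\big).
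$$
Young's and Gronwall's inequalities finish the proof. ∎

**Proof of Theorem 1.4.** The Kullback–Leibler divergence between the data laws for regression functions $f$ and $\widetilde f$ is $n\|f-\widetilde f\|_{L^2(Q)}^2/(2\sigma^2)$.

Suppose that perturbed models satisfy Assumption 1.1(i)–(ii) and that their solutions converge to $u$ in $L^2$. By Proposition 2.1 and compactness, they converge in $C^1(\mathbb T^d)$, uniformly for $t\in J_0$. Since the base model is interior, they eventually satisfy (iii).

**Part (a).** Fix a nonzero $\theta\in C_c^\infty(-1,1)$ and a small $a_0>0$. Choose $k\asymp1/b_n$ functions $g_j=a_0b_n^s\,\theta((\cdot-r_j)/b_n)$ with disjoint supports in $I'$. The laws $P+g_j$ satisfy (i). Lemma 5.1, with $v=u$ and $F=-\Delta g_j(u)$, shows that their solutions satisfy
$$
\frac nk\sum_j\|u_j-u\|_2^2\le\frac{Cn}k\int\sum_jg_j(u)^2\le Ca_0^2\,nb_n^{2s+1}=Ca_0^2\log n.
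$$
For small $a_0$, the average divergence from the base model is at most $\frac1{10}\log k$. By Fano's method [22, Theorem 2.5], every test among these models errs with probability at least $1/2$ under one of them. The functions $h''$ are pairwise $cb_n^{s-1}$ apart, and the laws are pairwise $cb_n^s$ apart modulo constants. This proves (a).

**Part (b).** The condition $nw_n^3\to\infty$ keeps $\beta_n$ uniformly bi-Lipschitz. Put $v=\beta_n(p)$ and $f=v-u$. Since $\beta_n^{-1}(v)=p$, the function $v$ solves the perturbed equation with source
$$F=\partial_tf-\nabla\cdot(fB+v\,\nabla\Phi*f).$$
At each time, $\|f\|_2\le Cn^{-1/2}$ and the support of $f$ has measure $O(w_n)$. Hölder's and Sobolev's inequalities give $\|f\|_1=o(n^{-1/2})$ and $\|f\varphi\|_{H^{-1}}\le o(n^{-1/2})\|\varphi\|_\infty$, uniformly in time.

Since $f$ is a function of $p$,
$$\partial_tf=\nabla\cdot(f\xi)-f\,\nabla\cdot\xi,\qquad\xi=\frac{\partial_tp\,\nabla p}{|\nabla p|^2}\in C^1.$$
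Thus $\|F\|_{L^2H^{-2}}+\|f(0)\|_{H^{-1}}=o(n^{-1/2})$. By Lemma 5.1, the perturbed solution is within $o(n^{-1/2})$ of $v$ in $L^2$. Pinsker's inequality proves (b).

**Part (c).** Let $g\in C_c^\infty(\mathbb R)$ equal $r^2/2$ on an interval containing $0$, $I$ and the range of $u$. Let $D_k$ be the Dirichlet kernel on $\mathbb T^d$, with $k=\lfloor n^{\vartheta/(2N+2d)}\rfloor$. Set
$$\widetilde P=P+n^{-\vartheta}g,\qquad\widetilde\Phi=\Phi-n^{-\vartheta}D_k.$$
Since $\|D_k\|_{C^N}\le Ck^{N+d}$, this model satisfies (i)–(ii), and $\widetilde h''-h''=n^{-\vartheta}$ on $I$.

The function $u$ solves the perturbed equation with source $-n^{-\vartheta}\nabla\cdot(u\nabla[u-D_k*u])$. Because $u$ is smooth, this source is $O(k^{-A})$ for every $A$. Lemma 5.1 and Pinsker's inequality prove (c). ∎

## 6 Conclusion

Learning the diffusion law of a gradient flow from one noisy solution has the minimax rate of one-dimensional regression. The self-test principle attains this rate when the unknown function is evaluated at estimated ranks. An identifiable nonparametric external potential leaves the rate unchanged, whereas a nonparametric interaction potential destroys every polynomial rate.

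The result is asymptotic, and we report no numerical experiments. The constants and the smoothness required of the potentials grow with $d$, although the exponent does not. The proof uses random sampling points and a known non-integer $s$. We do not treat fixed meshes, critical values, diffusion that degenerates on the range of $u$, or optimal rates for the potentials.

## Appendix A Proofs

### A.1 Proof for Section 2

We use two interior estimates. Let $v$ be a smooth solution of a uniformly parabolic equation
$$\partial_tv=a^{ij}\partial_{ij}v+b^i\partial_iv+b^0v+F$$
with bounded coefficients in a cylinder.

- By Krylov and Safonov [23], some Hölder norm of $v$ on a smaller cylinder is at most $C(\|v\|_\infty+\|F\|_\infty)$.
- If the coefficients are bounded in $\mathcal C^\sigma$ for a non-integer $\sigma>0$, then, with the left side taken on a smaller cylinder,
$$
\|v\|_{\mathcal C^{\sigma+2}}+\|\partial_tv\|_{\mathcal C^\sigma}\le C\big(\|v\|_\infty+\|F\|_{\mathcal C^\sigma}\big). \tag{A.1}
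$$

The second estimate requires no time regularity of the coefficients. It is proved in [24, 25] for $\sigma<1$, and follows for larger $\sigma$ by differentiating in space.

**Proof of Proposition 2.1.** Smooth models have smooth solutions by the classical quasilinear theory [26] and a fixed point in $B$. Conservation of mass bounds $\nabla\cdot B$, so the maximum principle gives $0\le u\le C$.

By Lemma 5.1, bounded weak solutions are unique, and the solutions of mollified models converge in $L^2$ to such a solution. It therefore suffices to prove uniform bounds for smooth solutions. After Step 1, the convergence is locally uniform in time with values in $C^1(\mathbb T^d)$, so the graph coordinates are valid for the approximations too. We shrink the domains finitely many times.

*Step 1: regularity in space.* Let $a=P'\circ\beta\in C^{s-1}$. Then
$$
\partial_tp=a(p)\Delta p+B\cdot\nabla p+a(p)\beta(p)\,\nabla\cdot B. \tag{A.2}
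$$
The Krylov–Safonov estimate makes $a(p)$ Hölder continuous. Repeated use of (A.1) gives $p\in\mathcal C^{s+1}$ and $\partial_tp\in\mathcal C^{s-1}$.

*Step 2: regularity of $B$ in time.* Let $\sigma=s-m+1\in(0,1)$ and $1\le j\le m-2$. Suppose that $\partial_t^ip\in\mathcal C^{2+\sigma}$ for $i<j$ and that $\partial_t^jp\in\mathcal C^\sigma$. Then $\partial_t^iB=\nabla\Phi*\partial_t^iu$ is bounded, together with its spatial derivatives, for $1\le i\le j$.

Differentiating (A.2) $j$ times gives an equation for $\partial_t^jp$ with the same principal part. Its source is bounded in $\mathcal C^\sigma$, because $a\in C^{m-2+\sigma}$. By (A.1), $\partial_t^jp\in\mathcal C^{2+\sigma}$ and $\partial_t^{j+1}p\in\mathcal C^\sigma$.

Thus $p$ and $u$ have $m-1$ bounded time derivatives. For $m=2$ this is already Step 1. The identity
$$\partial_tB=\nabla\Delta\Phi*p+\nabla^2\Phi*(uB)$$
gains one more. So $\partial_t^j\partial_x^\alpha B$ is bounded for $j\le m$ and $|\alpha|\le N-3$.

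*Step 3: the hodograph equation.* The implicit function theorem gives $Z\in\mathcal C^{s+1}$ and $c\le Z_\rho\le C$. Write $B=(B_1,B')$. Differentiating $x_1=Z(t,y,p)$ and using (A.2), we obtain
$$
\begin{aligned}
Z_t={}&a(\rho)\Big[\Delta_yZ-\frac{2\nabla_yZ\cdot\nabla_yZ_\rho}{Z_\rho}+\frac{1+|\nabla_yZ|^2}{Z_\rho^2}Z_{\rho\rho}\Big]\\
&-B_1+B'\cdot\nabla_yZ-a(\rho)\beta(\rho)Z_\rho\,\nabla\cdot B,
\end{aligned} \tag{A.3}
$$
where $B$ and $\nabla\cdot B$ are evaluated at $(t,Z,y)$. The principal symbol is
$$a\big(|\xi_y-\xi_\rho\nabla_yZ/Z_\rho|^2+\xi_\rho^2/Z_\rho^2\big),$$
so (A.3) is uniformly parabolic. The rough functions $a$ and $\beta$ now depend only on the independent variable $\rho$. Derivatives in $t$ and $y$ never fall on them.

We prove (2.1) by induction on $j+|\alpha|$. The case of order zero follows from (A.3). At higher order, $v=\partial_t^j\partial_y^\alpha Z$ is bounded, being a first derivative of a function already covered by (2.1). It solves the linearization of (A.3), whose coefficients are bounded in $\mathcal C^{s-1}$. The source is a sum of products of the following factors:

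- $a(\rho)$, $\beta(\rho)$ and smooth functions of $\nabla_{y,\rho}Z$;
- derivatives of $B$, of order at most $m$ in $t$ and at most $M+m+1$ in $x$, evaluated at $(t,Z,y)$;
- derivatives of order at most two in $(y,\rho)$ of the $(t,y)$-derivatives of $Z$ already covered.

Each factor is bounded in $\mathcal C^{s-1}$, since $M+2m=N-3$. Estimate (A.1) closes the induction.

By (2.1), each derivative of $Z$ of total order $m$ is Lipschitz in $t$ and $\sigma$-Hölder in $(y,\rho)$. Hence $Z$ and $p$ are jointly $C^{s+1}$, and $u=\beta(p)$ is jointly $C^s$. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 4.2.** Let $\Pi=P(I)=(\rho_-,\rho_+)$. By Assumption 1.2(i), the equation $p(t,x)=\rho$ has a solution $t=T(x,\rho)\in J$ for $\rho\in\overline\Pi$ and $x$ in a ball $U$ about $x_0$. We assume $T_\rho>0$; the other case changes only signs.

The function $T$ is $C^2$. Locally, $Z(T,y,\rho)=x_1$ and $T_\rho=-Z_\rho/Z_t$. Since $m\ge2$, (2.1) shows that $T(\cdot,\rho)$ is bounded in $W^{3,\infty}$ and $T_\rho(\cdot,\rho)$ in $W^{2,\infty}$. The test functions below are defined on $\Omega_U=\{(T(x,\rho),x):x\in U,\ \rho\in\Pi\}$ and extended by zero.

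*Step 1: eliminating the external potential.* The continuous vector function
$$
A(x,\rho):=T_\rho\,(u,\nabla u)(T(x,\rho),x)=\big(\beta(\rho)T_\rho,\ -\beta'(\rho)\nabla T\big)
$$
is bounded in $W^{2,\infty}$ in $x$, uniformly in $\rho$. Write $A[G](x)=\int_\Pi G(\rho)A(x,\rho)\,d\rho$.

Choose a point of $U$ where the dimension $q$ of $\operatorname{span}_\rho A(x,\rho)$ is maximal. Choose $G_1,\dots,G_q\in C_c^\infty(\Pi)$ such that the vectors $A[G_j]$ form a basis of this span there. After shrinking $U$ around that point, they remain uniformly independent. By maximality, they remain a basis. Thus, for every $G\in C(\overline\Pi)$,
$$
A[G]=\sum_jw_j[G]\,A[G_j],\qquad\|w_j[G]\|_{W^{2,\infty}(U)}\le C\|G\|_\infty,
$$
with $w_j$ linear in $G$. Fix a nonzero $\omega\in C_c^\infty(U)$ with $\omega\ge0$, and set
$$
\psi_G=\omega(x)\Big(G(p)-\sum_jw_j[G](x)\,G_j(p)\Big).
$$
Then $\int\psi_G\,(u,\nabla u)\,dt=0$ for every $x$. So $\psi_G$ annihilates $u\Delta W+\nabla u\cdot\nabla W$ for every $W$. It annihilates all of $\mathcal N$ provided that $G$ satisfies finitely many linear conditions, each continuous in $\|G\|_\infty$.

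*Step 2: reduction to one variable.* Define
$$\mu(\rho)=\int\omega\frac{|\nabla T|^2}{T_\rho}\,dx,\qquad\nu(\rho)=-\int\nabla\omega\cdot\nabla T\,dx.$$
Both are $C^1$, and $\mu>0$ on $\overline\Pi$ because $\nabla T=-T_\rho\nabla p\ne0$. For $G\in C_c^2(\Pi)$, integration by parts and the substitution $t=T(x,\rho)$ give
$$
\int g(p)\,\Delta(\omega G(p))=\int_\Pi g\,(\mu G'+\nu G)'\,d\rho.
$$
This holds for smooth $g$, and hence for continuous $g$.

For $f\in C_c(\Pi)$, let $G_f$ solve $(\mu G'+\nu G)'=f$ and vanish near $\rho_-$. Then $G_f=\int\Gamma(\cdot,\rho')f(\rho')\,d\rho'$ with a continuous kernel $\Gamma$, and $\|\psi_{G_f}\|_*\le C\|f\|_1$ whenever $G_f$ has compact support. It has compact support if $\int f=0$ and $G_f(\rho_+)=0$.

These two conditions, and those of Step 1, say that $f$ is orthogonal to a finite-dimensional space $E\subset C(\overline\Pi)$. For such $f$, we have $\psi_{G_f}\in\mathcal T$ and
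$$
\int g(p)\Delta\psi_{G_f}=\int_\Pi f\,(g-\mathcal Kg),\qquad
\mathcal Kg(\rho'):=\sum_j\int g(p)\,\Delta\big(\omega\,w_j[\Gamma(\cdot,\rho')]\,G_j(p)\big).
$$
Since $\Gamma$ is uniformly continuous, $\mathcal K$ is compact on $C(\overline\Pi)$ by the Arzelà–Ascoli theorem. The admissible $f$ are dense in the annihilator of $E$ in $L^1(\Pi)$, because $\dim E<\infty$. Duality gives
$$
\operatorname{dist}_{L^\infty}(g-\mathcal Kg,\,E)\le C[g]. \tag{A.4}
$$

*Step 3: compactness.* Suppose that the proposition fails. Then there are $g_k$ with $g_k(\rho_-)=0$, $\operatorname{osc}g_k=1$ and $[g_k]\to0$. By (A.4), a subsequence converges uniformly to some $g$ with $\operatorname{osc}g=1$ and $[g]=0$.

Every smooth test function annihilating $\mathcal N$ therefore annihilates $\Delta g(p)$. By the Hahn–Banach theorem, $\Delta g(p)$ lies in the closure of $\mathcal N$. This contradicts Assumption 1.2(ii). ∎

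**Verification of Example 4.4.** Write $x$ for $x_1$. By Sard's theorem, we can choose $t_0$ and a small $x_0>0$ such that $u(t_0,x_0)$ is a regular value of $u(t_0,\cdot)$. Since $\partial_tu(t_0,x_0)\ne0$, Assumptions 1.1 and 1.2(i) hold with large $L$ and short intervals.

Suppose that $\Delta g(u)$ is a limit of elements $\nabla\cdot(u\nabla W_k)$. Averaging over the other coordinates reduces the problem to $d=1$. Near $x_0$, we have $u=E(1+e^{-t}x)$ with $E=e^{-x^2/2}$. Both $(EW_k')'$ and $(xEW_k')'$ converge as distributions, and hence so does $W_k'$. Thus $g(u)_{xx}=(uw)_x$ for a distribution $w(x)$.

In the coordinates $(x,r=u)$, we have $u_x=\alpha r-E/x$ with $\alpha=1/x-x$. The right side $(uw)_x$ is therefore affine in $r$. The left side is
$$
\alpha^2(r^2g''+rg')+\alpha'\,rg'+x^{-2}E^2g''+\text{terms with coefficients }E\times(\text{rational in }x).
$$
The functions $\alpha^2$, $\alpha'$ and $x^{-2}E^2$ are linearly independent modulo the last class of coefficients. So $g''$ and $rg'$ are both affine on $I$, which forces $g'$ to be constant.

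Then $g'u_x-uw$ is independent of $x$. Separating the coefficients of $1$ and $e^{-t}$ and eliminating $w$ gives $g'E=c_2-c_1x$. Hence $g'=0$. ∎
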